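# Two Price Lists Suffice: Learning Personalized Demand Without the Logit Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller of $J\ge2$ products whose transaction log contains customer features but only two price vectors, such as regular prices and sale prices. Utility is the sum of an arbitrary unknown function of the features, a product-specific price term, and a shock with unknown joint law. The shock may be any random vector plus an arbitrarily small independent Gumbel or normal perturbation. We assume that the features move the mean utilities over an open set. For every such shock law and almost every price change, we prove that the log identifies customer-level demand at all prices and for all assortments. We then give an estimator that turns any predictor of purchases at the two logged prices into a demand model by one convex least-squares fit. For customers well inside the range of the data, its error at unobserved prices matches the predictor's error up to logarithmic factors. With $d$ linear features, their average revenue gap is $\widetilde O(\sqrt{d/n})$, and it is $\widetilde O(d/n)$ under quadratic growth. Identification can fail with one product, with one price list, or at exceptional price changes.

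**Keywords:** personalization • multiproduct pricing • nonparametric choice models • identification • statistical learning

## 1. Introduction

Sellers usually know much more about their customers than about their customers' response to price. A retailer may hold millions of detailed profiles and still have charged only a few sets of prices. Yet pricing $J$ substitutes requires their own-price and cross-price effects, each of which changes with the customer and with the price vector.

The usual remedy is the multinomial logit model. Chen et al. (2021) fit a logit model with product-specific feature and price coefficients to a static log of $n$ transactions. They show that the resulting personalized decisions lose $\widetilde O(n^{-1/2})$ in revenue. Their conditions can hold when the log has only two price vectors, because the logit formula dictates how customers substitute. If that formula is wrong, two price vectors would seem to reveal one finite difference of demand in one direction, and nothing else.

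We show that they reveal the whole demand system. We drop both the Gumbel law of the shocks and the linearity of utility in the features, and we assume instead that customers are diverse. There are three main results.

1. **Identification (Theorem 1).** For every admissible shock law, almost every single change of the price vector identifies demand at all prices and for all assortments. Two lists suffice however many products there are.
2. **Estimation (Theorem 2).** Any predictor of purchases under the two lists can be converted into a predictor at all prices. The conversion loses only logarithmic factors for customers well inside the range of the data, and it keeps a polynomial rate for the others.
3. **Revenue (Theorem 3).** The same rates hold for revenue, and they are squared when the optimum is nondegenerate. For interior customers, the logit assumption therefore improves the $n^{-1/2}$ guarantee by at most logarithmic and constant factors.

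The idea is as follows. A customer facing sale prices behaves exactly like some second customer facing regular prices. The second customer, facing sale prices, behaves like a third. One price change thus generates a chain of equal steps through utility space. A rival model that fits the log must distort utilities in the same way at every point of the chain. Utility maximization forces this distortion to be self-adjoint with respect to the substitution matrix at each point. Our main lemma shows that these matrices vary so much along a typical chain that the distortion can only be a change of units.

## 2. Literature Review

Guarantees for offline personalized pricing with few price points generally fix the shock law. Chen et al. (2021) is our starting point. Zhang et al. (2026) give recent offline and online algorithms for assortment and pricing under the contextual logit model. Dubé and Misra (2023) combine a logit model with rich features in a pricing experiment.

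Other work counts the experiments needed to learn substitution. Li et al. (2015) show that logarithmically many price experiments suffice when the matrix of cross effects is sparse. Yu et al. (2026) use logarithmically many assortments to identify nests. We use customer diversity in place of sparsity or nesting, and the count falls to two.

In econometrics, Matzkin (1993), Lewbel (2000), and Fox et al. (2012) identify unknown taste distributions from continuously varying regressors attached to individual alternatives. Allen and Rehbeck (2019) use the symmetry of demand derivatives, together with product-specific regressors, to identify utility indices. We borrow from them the idea that symmetry has identifying power. In our setting, every feature may affect every product, and the only product-specific regressor takes two values.

The closest work is Berry and Haile (2024), who show that customer-level data reduce the need for instruments. Like us, they need customer variation in $J$ directions and do not tie features to products. Their nonparametric result uses continuous variation across markets and price instruments satisfying a completeness condition, and it identifies demand on the support of observed prices. They allow unobserved market shocks and general price effects, which we do not. We use additive random utility instead, and we obtain demand at all prices from two price vectors, with finite-sample rates. Chen (2025) interprets their model as parallel trends after an unknown transformation, and our Equation (3) has this form. Torgovitsky (2015) also iterates a map generated by a binary instrument, but the treatment there varies continuously.

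Inversion of choice probabilities is due to Hotz and Miller (1993) and Berry (1994). The convex potential used below appears in Hofbauer and Sandholm (2002). Compiani (2022) and Fosgerau et al. (2024) estimate inverse demand directly, as we do.

Section 3 presents the model and the estimator. Section 4 contains the guarantees, Section 5 shows where identification fails, and Section 6 concludes. The longer proofs of lemmas are in the appendix.

## 3. A Random Utility Model and Its Estimation

The products are $1,\dots,J$, and $0$ denotes no purchase. Prices lie in $\mathcal P=[p_{\min},p_{\max}]^J$. A customer with features $z$ chooses the available alternative with the highest utility, where
$$U_0=\epsilon_0,\qquad U_j=v_j(z)+\beta_jp_j+\epsilon_j .\tag{1}$$
The measurable function $v$, the coefficients $\beta_j<0$, and the law of $\epsilon$ are all unknown.

We call the shock law *admissible* if $\epsilon=\xi+\sigma g$ for some $\sigma>0$. Here $\xi$ is an arbitrary random vector in $\mathbb R^{J+1}$. The vector $g$ is independent of $\xi$ and has i.i.d. standard Gumbel or i.i.d. standard normal coordinates. This class includes every mixture of logit models over intercepts, the nested logit model (Cardell 1997), and every probit model with nonsingular covariance. Every shock law is a weak limit of admissible ones. The model of Chen et al. (2021) has linear $v$, Gumbel $g$, and $\xi=0$.

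For $u\in\mathbb R^J$, let $q(u)$ be the vector of the $J$ purchase probabilities when the mean utilities are $u$. Let $H(u)=Dq(u)$ be its Jacobian. With $\circ$ denoting the coordinatewise product, demand and revenue are
$$P_z(p)=q\big(v(z)+\beta\circ p\big),\qquad f_z(p)=p\cdot P_z(p).\tag{2}$$
For $s\in\mathbb R^J$, put $s_0=1-\sum_{j\ge1}s_j$, and let $\mathbb S=\{s:s_0,\dots,s_J>0\}$. The following facts are standard.

**Lemma 1 (Inverse Demand).** *For an admissible law, $H(u)$ is symmetric and positive definite, and $q$ is a real-analytic diffeomorphism from $\mathbb R^J$ onto $\mathbb S$. Moreover, $q^{-1}=\nabla\Omega$ for a real-analytic convex function $\Omega$.*

Each record in the log is a triple $(z_i,a_i,y_i)$. The customer saw all products at the price list $p^{a_i}\in\{p^0,p^1\}\subset\mathcal P$ and chose $y_i$. Write
$$\Delta=p^1-p^0,\qquad \delta=\beta\circ\Delta,\qquad u(z)=v(z)+\beta\circ p^0,\qquad \pi^a(z)=P_z(p^a).$$
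Lemma 1 gives
$$\nabla\Omega\big(\pi^1(z)\big)-\nabla\Omega\big(\pi^0(z)\big)=\beta\circ\Delta .\tag{3}$$
This equation does not involve $v$, and it is linear in the unknown pair $(\Omega,\beta)$.

### 3.1. Least-Squares Estimation Approach

The unit of utility is arbitrary, so for estimation we set $\beta_1=-1$. Fix tuning constants $L$ and $R$. Put $x_j(s)=L^{-1}\log(s_j/s_0)$, and define the convex polytope
$$\Sigma=\{s\in\mathbb S:x(s)\in[-1,1]^J\}.$$
Let $T_\alpha$, $\alpha\in\mathbb N^J$, be the tensor-product Chebyshev polynomials, and let
$$\mathcal F=\Big\{s\mapsto\sum_\alpha\theta_\alpha T_\alpha(x(s)):\ |\theta_\alpha|\le Re^{-|\alpha|/R}\Big\}.$$
Let $\mathcal F_n$ consist of the members with $\theta_\alpha=0$ for $|\alpha|>\lceil4R\log n\rceil$. Given $2n$ records, we proceed in three steps.

**Step 1.** From the first $n$ records, fit predictors $\hat\pi^0$ and $\hat\pi^1$ by any method. Project their values onto $\Sigma$.

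**Step 2.** Choose $(\hat\Omega,\hat\beta)$ to minimize
$$\sum_{i=n+1}^{2n}\big\|\nabla\Omega'(\hat\pi^1(z_i))-\nabla\Omega'(\hat\pi^0(z_i))-\beta'\circ\Delta\big\|^2$$
over $\Omega'\in\mathcal F_n$ and $\beta'\in[-R,R]^J$ with $\beta'_1=-1$. This is linear least squares with box constraints and $O(\log^Jn)$ variables.

**Step 3.** Forecast demand by
$$\hat P_z(p)\in\arg\max_{s\in\Sigma}\Big\{s\cdot\big[\nabla\hat\Omega(\hat\pi^0(z))+\hat\beta\circ(p-p^0)\big]-\hat\Omega(s)\Big\},\tag{4}$$
breaking ties in favor of higher revenue. Offer a price vector $\hat p(z)$ that maximizes $\hat f_z(p)=p\cdot\hat P_z(p)$ over $\mathcal P$. Like Chen et al. (2021), we assume an oracle for this final optimization.

### 3.2. Discussion of the Additivity Assumption

Model (1) allows arbitrary correlation among the shocks and arbitrary effects of the features. It does require a common shock law for all customers, and it excludes unobserved differences in price sensitivity. Section 6 relaxes the form of the price term.

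## 4. Theory

We use two assumptions throughout this section. A *cube* is always closed and axis-parallel, with nonempty interior.

**Assumption 1.**

a. *There are $J\ge2$ products, and $\Delta_j\ne0$ for each of them. The shock law is admissible.*

b. *The records are i.i.d., $\epsilon$ is independent of $(z,a)$, and $\nu\le\mathbb P(a=1\mid z)\le1-\nu$ for some $\nu>0$.*

**Assumption 2.** *On some cube $B\subset\mathbb R^J$, the law of $u(z)$ is at least $\rho>0$ times Lebesgue measure.*

Assumption 1 lets the seller target the sale, provided every customer has some chance of seeing each list. Assumption 2 expresses customer diversity, and the cube may be arbitrarily small. For $v(z)=\Gamma z$, it holds when $\Gamma$ has rank $J$ and $z$ has a density bounded below on some ball.

### 4.1. Identification

**Theorem 1 (Two Price Lists Suffice).** *For every admissible shock law there is a closed set $\mathcal N\subset\mathbb R^J$ of Lebesgue measure zero, depending only on that law, with the following property. Suppose that Assumptions 1 and 2 hold and $\delta\notin\mathcal N$. Let $(\tilde v,\tilde\beta,\tilde\epsilon)$ be any admissible model with the same $\pi^0(z)$ and $\pi^1(z)$ for almost every $z$. Then, for almost every $z$, the two models have the same choice probabilities at every price vector and for every assortment.*

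*For the logit law, $\delta\notin\mathcal N$ whenever $0,\delta_1,\dots,\delta_J$ are distinct.*

A seller who draws the price change $\Delta$ once, from any density, therefore obtains identification with probability one. No admissible shock law is excluded.

Call a family of symmetric $J\times J$ matrices *rigid* if the only matrices $M$ such that $HM$ is symmetric for every $H$ in the family are multiples of the identity. Put $K=J(J+1)/2$. On matrices of trace zero, define the linear map
$$\Lambda_{u,\delta}(M)=\big(H(u+k\delta)M-M^{\top}H(u+k\delta)\big)_{k=0}^{K-1},\qquad W(u,\delta)=\det\big(\Lambda_{u,\delta}^*\Lambda_{u,\delta}\big).\tag{5}$$
The function $W$ is real analytic. It is nonzero exactly when the chain $H(u),\dots,H(u+(K-1)\delta)$ is rigid. The next lemma is the core of the paper.

**Lemma 2 (Rigidity).** *For every admissible law, $W$ is not identically zero. For the logit law, $W(u,\delta)\ne0$ for all $u$ whenever $0,\delta_1,\dots,\delta_J$ are distinct.*

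Rigidity connects the fit of Equation (3) to the error in utilities.

**Lemma 3 (Chain Identity).** *For a twice continuously differentiable function $\tilde\Omega$ and a vector $\tilde\delta$, put*
$$\phi=\nabla\tilde\Omega\circ q,\qquad r(u)=\phi(u+\delta)-\phi(u)-\tilde\delta,$$
*where $\circ$ now denotes composition. Write $D\phi=M+\tau I$ with $\operatorname{tr}M=0$. There are linear maps $A_k(u)$, analytic in $u$ and independent of $(\tilde\Omega,\tilde\delta)$, such that, wherever both sides are defined,*
$$W(u,\delta)\,M(u)=\sum_{k=0}^{K-2}A_k(u)\big[Dr(u+k\delta)\big].\tag{6}$$
*Also, in the sense of distributions,*
$$\partial_k\tau=\partial_jM_{jk}-\partial_kM_{jj}\qquad\text{for each pair } j\ne k.\tag{7}$$

*Proof.* The matrix $H\,D\phi=H\,\nabla^2\tilde\Omega(q)\,H$ is symmetric at every point. Moreover,
$$D\phi(u)=D\phi(u+k\delta)-\sum_{i<k}Dr(u+i\delta).$$
Multiply on the left by $H(u+k\delta)$ and subtract the transpose. The first term on the right drops out, and so does $\tau(u)I$ on the left. This expresses $\Lambda_{u,\delta}(M(u))$ linearly in the matrices $Dr(u+i\delta)$. Applying $\operatorname{adj}(\Lambda^*\Lambda)\Lambda^*$ gives (6). Equation (7) restates $\partial_k\partial_j\phi_j=\partial_j\partial_k\phi_j$. ∎

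**Proof of Theorem 1.** Let $\mathcal N=\{\delta:W(\cdot,\delta)\equiv0\}$, which is closed. By Lemma 2, there is a point $\bar u$ for which the analytic function $W(\bar u,\cdot)$ is not identically zero. Its zero set is null and contains $\mathcal N$. Lemma 2 also gives the statement about the logit law.

Apply Lemma 3 to the rival model's potential, with $\tilde\delta=\tilde\beta\circ\Delta$. Then $\phi(u)=\tilde q^{-1}(q(u))$. Agreement under the two lists means that, almost surely,
$$\tilde u(z)=\phi(u(z)),\qquad \tilde u(z)+\tilde\delta=\phi(u(z)+\delta).$$
By Assumption 2, $r$ vanishes almost everywhere on $B$. By analyticity it vanishes everywhere.

Equation (6) now gives $M=0$ on the dense set where $W(\cdot,\delta)\ne0$, and hence everywhere. Since $J\ge2$, Equation (7) shows that $\tau$ is constant. Thus $\phi(u)=cu+b$. We have $c>0$ because $H\,D\phi$ is positive definite.

It follows that $\tilde\delta=c\delta$, so $\tilde\beta=c\beta$. Therefore, for almost every $z$,
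$$\tilde v(z)+\tilde\beta\circ p=c\,\big(v(z)+\beta\circ p\big)+b\qquad\text{for all }p.$$
The no-purchase probability at $u$ is $\mathbb P(\epsilon_j-\epsilon_0\le-u_j\text{ for all }j)$. Since $\tilde q(cu+b)=q(u)$, the vectors $(\tilde\epsilon_j-\tilde\epsilon_0+b_j)_j$ and $c(\epsilon_j-\epsilon_0)_j$ have the same law. At every price vector, $(\tilde U_j-\tilde U_0)_j$ therefore has the law of $c(U_j-U_0)_j$. These differences determine the choice from any assortment. ∎

### 4.2. Estimation Error Bound

For finite samples we need bounded utilities and sufficiently large tuning constants. Put $\mathcal U=q^{-1}(\Sigma)$.

**Assumption 3.**

a. *A cube $B^+$ contains $v(z)+\beta\circ p$ for all $z$ and all $p\in\mathcal P$. It also contains $B+k\delta$ for $0\le k\le K$.*

b. *Both $B^+$ and $B^++\delta$ lie in the interior of $\mathcal U$. Also, $\Omega\in\mathcal F$ and $\|\beta\|_\infty\le R$.*

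Part (a) says only that $v$ is bounded. Part (b) holds once $L$, and then $R$, is large enough, because the Chebyshev coefficients of an analytic function decay geometrically.

Let $B_0$ be obtained by moving each face of $B$ inward by $K\|\delta\|_\infty$. Call a customer *covered* if $v(z)+\beta\circ p\in B_0$ for every $p\in\mathcal P$. For example, suppose that the features are nondegenerate Gaussian and $v$ is linear of rank $J$. If we keep the records whose features lie in a large enough ball, then any given bounded set of customers is covered.

Measure the quality of Step 1 by
$$\eta(z)^2=\sum_{a=0,1}\|\hat\pi^a(z)-\pi^a(z)\|^2,\qquad \bar\eta^2=\mathbb E_z\,\eta(z)^2 .$$
Constants below may depend on the shock law, $J$, $\beta$, the two lists, $\mathcal P$, $B$, $B^+$, $\rho$, $\nu$, and the tuning constants. They do not depend on $n$, on the feature dimension, on the method used in Step 1, or otherwise on $v$.

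**Theorem 2 (Demand Convergence Rate).** *Suppose that Assumptions 1–3 hold and $\delta\notin\mathcal N$. There are constants $C$, $m$, and $\kappa\in(0,1]$ such that the following holds. Put $\zeta_n=(\bar\eta+n^{-1/2})\log^mn$, and let*
$$\mathcal E(z)=\begin{cases}\eta(z)+\zeta_n&\text{if }z\text{ is covered},\\ \eta(z)+\zeta_n^{\kappa}&\text{otherwise.}\end{cases}$$
*For $n\ge3$, with probability at least $1-1/n$, simultaneously for all $z$,*
$$\sup_{p\in\mathcal P}\|\hat P_z(p)-P_z(p)\|\le C\,\mathcal E(z).$$
*If $\mathcal E(z)\le1/C$, the same bound holds for the derivatives in $p$.*

Forecasting at all prices includes forecasting at $p^0$ and $p^1$. For covered customers, the theorem gives the converse up to logarithms. Its proof uses two more lemmas.

**Lemma 4 (Residual Bound).** *Under Assumptions 1–3, the following hold.*

a. *The members of $\mathcal F$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Sigma$.*

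b. *With probability at least $1-1/n$, the residual $r$ of Lemma 3, formed from $\hat\Omega$ and $\hat\delta=\hat\beta\circ\Delta$, satisfies*
$$\|r\|_{L^2(B)}^2\le C\big(\bar\eta^2+n^{-1}\log^{J+1}n\big).$$

**Lemma 5 (Small Analytic Functions).** *Let $\mathcal O\subset\mathbb C^J$ be open and connected, and let $Q\subset\mathcal O$ be a real cube. Let $h$ be holomorphic on $\mathcal O$ with $|h|\le1$. The following hold with constants independent of $h$.*

a. *If $w\not\equiv0$ is real analytic on $\mathbb R^J$, then for all $n\ge3$,*
$$\|h\|_{C^1(Q)}\le C\big(\|wh\|_{L^1(Q)}+1/n\big)\log^mn.$$

b. *If $\mathcal K\subset\mathcal O$ is compact, then $\|h\|_{C^1(\mathcal K)}\le C\|h\|_{L^\infty(Q)}^{\kappa}$ for some $\kappa>0$.*

**Proof of Theorem 2.** We work on the event in Lemma 4. We let $m$ increase and $\kappa$ decrease finitely many times. We may assume that $\zeta_n$ is below a small constant, since otherwise the claims hold by enlarging $C$.

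Form $\phi$, $r$, $M$, and $\tau$ from $(\hat\Omega,\hat\delta)$. By Lemma 4(a), $\phi$ is holomorphic and bounded by $C$ on a fixed connected complex neighborhood of $\mathcal U$. The same holds for $r$ near $B^+$.

*Step 1: A small residual makes $\phi$ nearly affine.* Let $Q\subset Q^+\subset B^+$ be cubes with $Q+k\delta\subset Q^+$ for $0\le k\le K$. Lemma 5(a) with $w=1$ bounds $Dr$ on $Q^+$. Equation (6) then bounds $WM$ on $Q$. Lemma 5(a) with $w=W(\cdot,\delta)$ bounds $M$ in $C^1(Q)$, and (7) bounds $\nabla\tau$.

Let $\bar u$ be the center of $Q$, and put $c=\tau(\bar u)$ and $b=\phi(\bar u)-c\bar u$. These are bounded by $C$, and the preceding bounds give
$$\|\phi(u)-cu-b\|_{C^1(Q)}\le C\big(\|r\|_{L^2(Q^+)}+1/n\big)\log^mn.\tag{8}$$

*Step 2: Fixing the scale.* Lemmas 4(b) and 5(a) give $\|r\|_{L^\infty(B)}\le C\zeta_n$. Lemma 5(b) then gives $\|r\|_{L^\infty(B^+)}\le C\zeta_n^\kappa$. Apply (8) with $(Q,Q^+)=(B,B^+)$, and apply Lemma 5(b) to the result. We obtain
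$$\|\phi(u)-cu-b\|_{C^1(\mathcal U)}\le C\zeta_n^\kappa.$$
For $u\in B$, it follows that
$$\hat\delta=\phi(u+\delta)-\phi(u)-r(u)=c\delta+O(\zeta_n^\kappa).$$
Since $\hat\delta_1=\delta_1\ne0$, we have $c=1+O(\zeta_n^\kappa)$. Hence
$$\|\hat\beta-\beta\|+\sup_{\mathcal U}\|D\phi-I\|\le C\zeta_n^\kappa.\tag{9}$$

If some customer $z$ is covered, apply (8) with $(Q,Q^+)=(B_0,B)$. Both $u(z)$ and $u(z)+\delta$ lie in $B_0$, so the same calculation gives
$$\|\hat\beta-\beta\|+\sup_{B_0}\|D\phi-I\|\le C\zeta_n.\tag{10}$$

*Step 3: From utilities to demand.* We have $\nabla^2\hat\Omega(q(u))=D\phi(u)H(u)^{-1}$. By (9), $\hat\Omega$ is strongly convex on $\Sigma$, with modulus bounded below by a constant. The maximizer in (4) is therefore a $C$-Lipschitz function of the vector in square brackets. Call that vector $\hat u_p$.

Put $u_p=v(z)+\beta\circ p$. If $\hat u_p$ were replaced by $\phi(u_p)=\nabla\hat\Omega(P_z(p))$, the maximizer would be $P_z(p)$. Since $\nabla\hat\Omega$ is $C$-Lipschitz,
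$$\|\phi(u_p)-\hat u_p\|\le\big\|\phi(u_p)-\phi(u(z))-\hat\beta\circ(p-p^0)\big\|+C\eta(z)\le C\mathcal E(z).$$
The last inequality integrates (9) or (10) along the segment from $u(z)$ to $u_p$. This proves the first claim.

If $\mathcal E(z)$ is small, then $\hat P_z(p)$ is interior to $\Sigma$, because $q(B^+)$ is a compact subset of the interior. The first-order condition in (4) gives
$$D_p\hat P_z(p)=\nabla^2\hat\Omega\big(\hat P_z(p)\big)^{-1}\operatorname{diag}\hat\beta.$$
The matrix $\nabla^2\hat\Omega$ is $C$-Lipschitz. By the first claim and (9) or (10), the right side is within $C\mathcal E(z)$ of $H(u_p)\operatorname{diag}\beta=D_pP_z(p)$. ∎

Where $W$ does not vanish, recovery needs no analytic continuation and loses no logarithms. The next result applies, in particular, when the truth is logit with distinct $0,\delta_1,\dots,\delta_J$ and the seller does not know this.

**Proposition 1 (Well-Posedness).** *Suppose that $B_0$ is a cube on which $W(\cdot,\delta)$ has no zero. There is a constant $C$ such that, for every twice continuously differentiable $\tilde\Omega$ and every $\tilde\delta$,*
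$$\min_{c\in\mathbb R,\ b\in\mathbb R^J}\|\phi(u)-cu-b\|_{L^2(B_0)}\le C\|r\|_{L^2(B)}.$$

*Proof.* Let $\|\cdot\|_{-k}$ be the $L^2$-Sobolev norm of order $-k$ on the interior of $B_0$. We use Nečas's inequality, as in the usual proof of Korn's inequality. It states that on a bounded connected Lipschitz domain,
$$\min_{c\in\mathbb R}\|h-c\|_{-k}\le C\|\nabla h\|_{-k-1}\qquad(k=0,1);$$
see Amrouche and Girault (1994).

Divide (6) by $W$. Multiplication by a smooth function is bounded in $\|\cdot\|_{-1}$, so $\|M\|_{-1}\le C\|r\|_{L^2(B)}$. Equation (7) gives the same bound for $\|\nabla\tau\|_{-2}$, and hence for $\|\tau-c\|_{-1}$ with some $c$. Thus $\|D\phi-cI\|_{-1}\le C\|r\|_{L^2(B)}$. Apply Nečas's inequality with $k=0$ to each coordinate of $\phi(u)-cu$. ∎

### 4.3. Revenue Bound

Let $p^*(z)$ maximize $f_z$ over $\mathcal P$, and let $\operatorname{Gap}(z)=f_z(p^*(z))-f_z(\hat p(z))$.

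**Theorem 3 (Revenue Convergence Rate).** *On the event of Theorem 2, every customer satisfies*
$$\operatorname{Gap}(z)\le C\,\mathcal E(z).$$
*Suppose also that $f_z$ has quadratic growth, meaning that $f_z(p^*(z))-f_z(p)\ge\mu\|p-p^*(z)\|^2$ on $\mathcal P$ for some $\mu\in(0,1]$. Then*
$$\operatorname{Gap}(z)\le C\,\mathcal E(z)^2/\mu.$$

*Proof.* Since $\hat p$ maximizes $\hat f_z$,
$$\operatorname{Gap}(z)\le(f_z-\hat f_z)(p^*)-(f_z-\hat f_z)(\hat p).$$
Theorem 2 gives the first bound. The second is trivial unless $\mathcal E(z)$ is small. In that case the derivative bound gives
$$\operatorname{Gap}(z)\le C\mathcal E(z)\|p^*-\hat p\|\le C\mathcal E(z)\sqrt{\operatorname{Gap}(z)/\mu},$$
and the claim follows. ∎

These bounds accept any predictor. We now specialize them to the two feature models discussed by Chen et al. (2021).

**Corollary 1 (Linear and Additive Features).** *Under the assumptions of Theorem 2, there is a choice of Step 1 for which the following hold with probability at least $1-2/n$.*

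a. *If $v_j(z)=\langle\gamma_j,z\rangle$ with $z\in[-1,1]^d$ and $\|\gamma_j\|_1\le R$, then*
$$\mathbb E_z\big[\operatorname{Gap}(z)\,\mathbf 1\{z\text{ covered}\}\big]=\widetilde O\big(\sqrt{d/n}\big).$$

b. *If $d$ is fixed and $v_j(z)=\sum_{i=1}^dv_{ij}(z_i)$, with each $v_{ij}$ in a fixed Hölder ball of order $\lambda$ on $[-1,1]$, then the same quantity is $\widetilde O(n^{-\lambda/(2\lambda+1)})$.*

*Both rates are squared under uniform quadratic growth. Averaged over all customers, the rates hold after being raised to the power $\kappa$.*

*Proof.* Let $N(t)$ be the covering number of the class of functions $v$ in the supremum norm. Their values lie in a fixed cube. On this cube, each link $x\mapsto q(x+\beta\circ p^a)$ has Chebyshev coefficients at most $R'e^{-|\alpha|/R'}$, for a large enough tuning constant $R'$. As in the proof of Lemma 4, the class of all such links is uniformly bounded and Lipschitz. Its log covering number is $O(\log^{J+1}n)$ at any scale $t\ge1/n$.

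Compose $t$-nets of the two classes. For each $a$, choose among these finitely many predictors by least squares on the purchase indicators. The excess squared loss $X$ of a predictor over $\pi^a$ is bounded and satisfies $\mathbb EX^2\le C\,\mathbb EX$. Bernstein's inequality, a union bound, and Assumption 1(b) give
$$\bar\eta^2\le C\Big(t^2+\frac{\log N(t)+\log^{J+1}n}{n}\Big)$$
with probability at least $1-1/n$. Projection onto $\Sigma$ cannot increase the error.

In case (a), $\log N(t)\le Jd\log(3R/t)$, and we take $t=1/n$. In case (b), $\log N(t)=O(t^{-1/\lambda})$ (van der Vaart and Wellner 1996, theorem 2.7.1), and we take $t=n^{-\lambda/(2\lambda+1)}$. Now integrate the bounds of Theorem 3. ∎

## 5. Examples Where Identification Fails

One price list is never enough. Any $\tilde\beta$ fits it once $v$ is replaced by $v+(\beta-\tilde\beta)\circ p^0$. The next proposition shows that Theorem 1 also needs the exceptional set, customer diversity, and more than one product.

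**Proposition 2.** *Suppose that the truth is standard logit and that every $\Delta_j\ne0$. In each case below, some admissible model agrees with the truth under both lists and disagrees at other prices.*

a. *$J\ge2$ and $\delta_1=\delta_2$.*

b. *$J\ge2$ and $v_1-v_2$ is constant.*

c. *$J=1$ and Assumption 2 holds.*

*Proof.* For (a) and (b), take the nested logit model with nest $\{1,2\}$ and dissimilarity parameter $\lambda\in(0,1)$. Its inverse demand (Berry 1994) is
$$\tilde q^{-1}_j(s)=\log\frac{s_j}{s_0}-(1-\lambda)\,\mathbf 1\{j\le2\}\log\frac{s_j}{s_1+s_2}.$$
In case (a), the within-nest shares are the same under both lists. In case (b), they do not depend on $z$. In either case, $\tilde\delta=\tilde q^{-1}(\pi^1(z))-\tilde q^{-1}(\pi^0(z))$ is constant.

Put $\tilde u(z)=\tilde q^{-1}(\pi^0(z))$ and $\tilde\beta_j=\tilde\delta_j/\Delta_j$, which is negative for $\lambda$ near one. This model fits both lists. However, its odds of product 2 against no purchase depend on $p_1$, and the true odds do not.

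For (c), we have $q(u)=e^u/(1+e^u)$. Put $h(x)=x/2+\theta\sin(\pi x/\delta)$. For small $\theta>0$, we have $0<\operatorname{Re}h'<1$ on the strip $|\operatorname{Im}x|\le\pi$. Thus $h$ is an increasing bijection of $\mathbb R$, and it maps the strip $0<\operatorname{Im}x<\pi$ into itself.

It follows that $F(w)=q(h(\log w))$ is holomorphic off $(-\infty,0]$, preserves the upper half-plane, and increases from 0 to 1 on $(0,\infty)$. Any such function equals $\int w/(w+t)\,d\omega(t)$ for a probability measure $\omega$ on $(0,\infty)$ (Schilling et al. 2012, theorem 6.2). Hence $\tilde q(x)=q(h(x))$ is a mixture of logit models.

Take $\tilde u=h^{-1}(u)$ and $\tilde\beta=2\beta$. Since $h(x+2\delta)=h(x)+\delta$, this model fits both lists. At the midpoint price it predicts $q\big(u+\delta/2-2\theta\sin(\pi\tilde u/\delta)\big)$. This is wrong for all $u$ outside a discrete set. ∎

Case (a) matters for the design of promotions. With a common price coefficient, an equal dollar discount cannot distinguish logit from nested logit, whereas an equal percentage discount on distinct prices can. Case (c) shows that analyticity alone does not give identification. A second product is what brings symmetry into play.

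## 6. Extensions and Future Work

The proof of Theorem 1 recovers the shock law from a constant utility shift on any sufficiently diverse group of customers. This permits nonlinear price effects, as well as interactions between price and features outside that group.

**Corollary 2 (General Price Effects).** *Let $U_j=V_j(z,p_j)+\epsilon_j$, with $J\ge2$, arbitrary measurable $V_j$, and admissible shocks independent of features and prices. Suppose that every customer sees each of $\ell\ge2$ lists with positive probability. Suppose also that, on a known group satisfying Assumption 2, the first two lists differ by a constant utility vector $\delta\notin\mathcal N$. Then, among models of this form, the log identifies demand for almost every customer, every assortment, and all $\ell^J$ combinations of logged prices.*

*Proof.* The proof of Theorem 1, applied to the group, gives $\phi(u)=cu+b$ and the same relation between the shock laws. Agreement on the log then gives $\tilde V_j(z,p_j)=cV_j(z,p_j)+b_j$ at every logged price of product $j$. ∎

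Several questions remain. Our constants are not explicit. They deteriorate near the exceptional set and may grow exponentially with $J$, so sharp bounds would help in choosing the price change. Our rates concern prices, while for assortments that were never offered we prove identification only. We have not tested the estimator on data. Finally, it is open whether a bounded number of lists suffices when price sensitivity has an unobserved random component.

## Appendix. Proofs of Lemmas

### A.1. Proof of Lemma 1

Temporarily give alternative 0 a mean utility $u_0$, so that $u$ and $q(u)$ lie in $\mathbb R^{J+1}$. Given $\xi$, the choice probabilities extend holomorphically to the tube $\max_j|\operatorname{Im}u_j|<\sigma$. In the Gumbel case they are logit probabilities, bounded there by $1/\cos1$. In the normal case they are integrals of a shifted normal density over cones, bounded by $e^{(J+1)/2}$. Averaging over $\xi$ shows that $q$ is analytic.

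Let $\psi$ and $\Psi$ be the density and distribution function of $\sigma g_0$. Then
$$q_j(u)=\mathbb E\int\psi(x-u_j-\xi_j)\prod_{l\ne j}\Psi(x-u_l-\xi_l)\,dx>0.$$
Differentiate, and use invariance under a common shift of all utilities. This gives
$$Dq(u)=\sum_{j<k}w_{jk}(u)\,(e_j-e_k)(e_j-e_k)^\top,\tag{11}$$
where
$$w_{jk}(u)=\mathbb E\int\psi(x-u_j-\xi_j)\,\psi(x-u_k-\xi_k)\prod_{l\ne j,k}\Psi(x-u_l-\xi_l)\,dx>0.$$
After we fix $u_0=0$ and delete coordinate 0, $H$ is symmetric and positive definite. So $q$ is an injective local diffeomorphism.

If $\|u\|\to\infty$, then along a subsequence some difference $u_k-u_j$ tends to $\infty$, with $j,k\in\{0,\dots,J\}$. This forces $q_j\to0$. The image of $q$ is therefore both open and closed in $\mathbb S$, so it equals $\mathbb S$. The inverse has the symmetric positive definite Jacobian $H^{-1}$ on a convex domain. It is thus the gradient of a convex function. ∎

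### A.2. Proof of Lemma 2

Rigidity depends only on the linear span of a family, so every rigid family has a finite rigid subfamily. For a finite family, rigidity is the injectivity of a linear map on matrices of trace zero. It is therefore preserved by small perturbations.

*Step 1: Logit.* Suppose that $q_j\propto\alpha_je^{cu_j}$ for $j=0,\dots,J$, where $c>0$ and $u_0=\delta_0=0$. Then
$$cH^{-1}=\sum_{j=1}^J\frac{e_je_j^\top}{q_j}+\frac{\mathbf 1\mathbf 1^\top}{q_0}.$$
At $u+k\delta$, the coefficient $1/q_j$ equals $\alpha_j^{-1}e^{-cu_j}e^{-ck\delta_j}$ times a factor common to all $j$. Suppose that $\delta_0,\dots,\delta_J$ are distinct. By the Vandermonde determinant, the span of $H(u+k\delta)^{-1}$ over $k=0,\dots,J$ contains each $e_je_j^\top$ and $\mathbf 1\mathbf 1^\top$.

Now $HM$ is symmetric if and only if $MH^{-1}$ is. If this holds along the chain, then each $e_j$ and $\mathbf 1$ is an eigenvector of $M$, so $M$ is scalar. Since $J+1\le K$ for $J\ge2$, this proves the second claim of the lemma.

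*Step 2: One rigid line is enough.* Suppose that $\{H(u+t\delta):t\in\mathbb R\}$ is rigid for some $u$ and $\delta$. Let its span have dimension $\ell\le K$. The coordinates $h_1(t),\dots,h_\ell(t)$ of $H(u+t\delta)$ in a basis of the span are linearly independent analytic functions. Their Wronskian $\mathrm{Wr}$ is therefore nonzero at some $t_0$. Taking successive differences of columns gives
$$\det\big[h_i(t_0+k\theta)\big]_{1\le i\le\ell,\ 0\le k<\ell}=\theta^{\ell(\ell-1)/2}\big(\mathrm{Wr}(t_0)+o(1)\big)\qquad(\theta\to0).$$
For small $\theta\neq0$, the chain with start $u+t_0\delta$ and step $\theta\delta$ thus has the same span as the line. Hence $W\not\equiv0$. By analyticity, the pairs $(u,\delta)$ that give rigid lines are then dense.

*Step 3: A rigid line exists.* We use induction on $J$. The case $J=1$ is trivial, because every $1\times1$ matrix is scalar.

For $J\ge2$, treat all $J+1$ alternatives alike, as in (11). Then $H(u)$ is an inner product on $E=\mathbb R^{J+1}/\mathbb R\mathbf 1$. A family of symmetric bilinear forms on $E$ is rigid when only scalar maps are self-adjoint for all of them. There are two cases.

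**Case A: For all distinct $j,k,l$, the ratio $q_k/q_l$ does not depend on $u_j$.** Then $\log(q_k/q_l)=a_{kl}(u_k-u_l)$ for smooth functions $a_{kl}$, and
$$a_{kl}(x)+a_{lj}(y)=a_{kj}(x+y).$$
Differentiating in $x$ and in $y$ shows that all the $a_{kl}$ are affine with a common slope. This slope is positive by (11). The model is therefore logit, and Step 1 applies.

**Case B: For some distinct $j,k,l$, the derivative $\partial_j(q_k/q_l)$ is nonzero on a nonempty open set.** Deleting alternative $j$ leaves an admissible model with one fewer alternative. Let $H'$ denote its forms, which live on $E'=E/\mathbb Re_j$. We also regard $H'$ as a form on $E$, where its kernel is exactly $\mathbb Re_j$.

By induction and Step 2, we can choose $u=(u',u_j)$ and $\delta'$ such that $\partial_j(q_k/q_l)(u)\ne0$ and $\{H'(u'+s\delta'):s\in\mathbb R\}$ is rigid on $E'$. By analyticity, the half-line $s<0$ has the same span as the whole line. We claim that
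$$\mathcal H=\{H'(u'+s\delta'):s<0\}\ \cup\ \{H(u+te_j):t\in\mathbb R\}$$
is rigid on $E$.

Let $M$ be self-adjoint for every form in $\mathcal H$. Then $M$ preserves the kernel $\mathbb Re_j$ of the forms $H'$, so it induces a map on $E'$. By rigidity, the induced map is $cI$. Hence
$$(M-cI)x=b(x)\,e_j$$
for some linear functional $b$. Self-adjointness for $H_t=H(u+te_j)$ now reads
$$b(x)\,H_t(e_j,y)=b(y)\,H_t(e_j,x)\qquad\text{for all }x,y.$$
Suppose that $b\ne0$, and identify $b$ with a vector in $\mathbb R^{J+1}$. Then $H_te_j=\frac{d}{dt}q(u+te_j)$ is a multiple of $b$ for every $t$. Since $q(u+te_j)\to e_j$ as $t\to\infty$, the vector $q(u+te_j)-e_j$ is also a multiple of $b$. So $q_k/q_l$ is constant in $t$, which contradicts the choice of $u$. Thus $b=0$, and the claim follows.

It remains to approximate $\mathcal H$ along a single line. Put $\delta_\theta=(\theta\delta',1)$, where the last entry is coordinate $j$, and let $\theta\downarrow0$. For fixed $t$,
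$$H(u+t\delta_\theta)\to H(u+te_j).$$
For fixed $s<0$, dominated convergence in (11) gives
$$H\big(u+(s/\theta)\delta_\theta\big)=H\big(u'+s\delta',\,u_j+s/\theta\big)\to H'(u'+s\delta').$$
Choose a finite rigid subfamily of $\mathcal H$. For small $\theta$, the line through $u$ in direction $\delta_\theta$ carries forms close to all of its members. That line is therefore rigid, which completes the induction. Step 2 now gives $W\not\equiv0$. ∎

### A.3. Proof of Lemma 4

On the product of Bernstein ellipses with parameter $e^{1/(2R)}$, we have $|T_\alpha|\le e^{|\alpha|/(2R)}$. The series defining $\mathcal F$ converge there, with a common bound. The map $x(s)$ is holomorphic near $\Sigma$, so (a) follows. By Cauchy's estimates, derivatives of each fixed order are uniformly bounded on $\Sigma$. The same bound shows that truncation to $\mathcal F_n$ changes a function and its gradient by at most $C/n$.

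For (b), condition on Step 1. Let $\ell_\theta(z)$ be the loss in Step 2, where $\theta$ lists the Chebyshev coefficients and $\beta'$. These losses lie in $[0,C]$. There are $O(\log^Jn)$ parameters, and rounding each to precision $n^{-4}$ changes the loss by at most $C/n$. Bernstein's inequality and a union bound over this grid show that, with probability at least $1-1/n$,
$$\big|\widehat{\mathbb E}\ell_\theta-\mathbb E\ell_\theta\big|\le\tfrac12\mathbb E\ell_\theta+Cn^{-1}\log^{J+1}n\qquad\text{for all }\theta,$$
where $\widehat{\mathbb E}$ is the sample average.

By (3), the truncated true parameters have expected loss at most $C(\bar\eta^2+n^{-2})$. The minimizer therefore has expected loss at most $C(\bar\eta^2+n^{-1}\log^{J+1}n)$. Replacing each $\hat\pi^a$ by $\pi^a$ changes its residual vector by at most $C\eta(z)$ and turns that vector into $r(u(z))$. So $\mathbb E\|r(u(z))\|^2$ obeys the same bound. Assumption 2 converts this into the bound in $L^2(B)$. ∎

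### A.4. Proof of Lemma 5

(a) At each point, some derivative of $w$ is nonzero. By compactness, there is an integer $k$ such that $\max_{|\alpha|\le k}|\partial^\alpha w|$ is bounded away from zero on $Q$. Take a subcube $Q''$ of side $t\le1$ and rescale it to the unit cube. The Taylor polynomial of $w$ of order $k$ then has a coefficient of size at least $ct^k$, while the remainder is $O(t^{k+1})$. All norms on polynomials of degree $k$ are equivalent. Hence, for small $t$,
$$\int_{Q''}|w|\ge ct^{J+k}.\tag{12}$$

Split $Q$ into a fixed number of cubes $Q'$, small enough that the Taylor series of $h$ about each center converges geometrically on $Q'$. The Taylor polynomial $P$ of degree $N=\lceil C\log n\rceil$ is then within $C/n$ of $h$ in $C^1(Q')$. Markov's polynomial inequality gives
$$\|\nabla P\|_{L^\infty(Q')}\le CN^2\|P\|_{L^\infty(Q')}.$$
So $|P|$ is at least half its maximum on some subcube of side $c/N^2$. By (12),
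$$\|P\|_{L^\infty(Q')}\le CN^{2(J+k)}\|wP\|_{L^1(Q')}.$$
Apply Markov's inequality again, and replace $P$ by $h$. This proves (a) with $m=2(J+k+1)$.

(b) Put $\varepsilon=\|h\|_{L^\infty(Q)}$. We use the two-constants theorem: a holomorphic function bounded by 1 on a disc and by $\varepsilon$ on a diameter is bounded by $\varepsilon^{\kappa_0}$ on the concentric disc of half the radius, for a universal $\kappa_0>0$. Applying it to one variable at a time bounds $h$ by a fixed positive power of $\varepsilon$ on a small polydisc about the center of $Q$.

Hadamard's three-circles theorem, applied on complex lines, carries such a bound along any finite chain of overlapping balls in $\mathcal O$. Finitely many chains cover a neighborhood of $\mathcal K$. Cauchy's estimates then bound the first derivatives. ∎
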